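# Precision Requirements for Replacing Data with Posterior Samples in Gaussian Hierarchical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population analyses usually see each of $N$ events only through $m$ posterior samples. We determine how large $m$ must be for the samples to be as informative as the data, however they are processed. We assume independent samples and a fixed number $d$ of parameters per event, measured in known Gaussian noise. The population may have arbitrarily sharp features, provided its mass in each resolution cell lies below a fixed envelope. For Gaussian, (stretched) exponential and power-law envelopes, the Le Cam deficiency of the samples relative to the data has order $\min(1,m_*/m)$, and it tends to one when $m\ll m_*$. The threshold is $m_*=(\ln N)^{1+d/2}$ for Gaussian tails and $m_*=N^{d/(2\alpha)}$ for tails $|\theta|^{-\alpha}$. Over these classes, no method can keep the deficiency small with a constant number of samples per event. The threshold is nevertheless well below the number needed to reproduce the exact population posterior under the worst hyperprior, which is $(\ln N)^{1+d}$ and $N^{d/\alpha}$, respectively.

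## I. Introduction

Gravitational-wave catalogs are analyzed in two stages. Each event is reduced to a set of posterior samples, and the population is then inferred from those sets. Information lost in the first stage cannot be recovered in the second.

Essick and Farr [1] examined this loss with a generative model in which the samples are a lossy encoding of the data. In their Gaussian toy model, $m$ samples inflate the noise variance by a factor $1+1/m$. They concluded that the required $m$ does not grow with the catalog. They left open how large $m$ must be in general, and warned that searches for sharper features could introduce new scalings.

Later work found Monte Carlo errors that grow with the catalog [2], developed a Kullback–Leibler (KL) measure of those errors [3], and exhibited failures for populations with sharp features [4]. These studies concern importance-sampling estimators, so they do not limit what a better use of the samples could achieve.

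We find that limit for the noise model of Ref. [1], with the Gaussian population replaced by a tail constraint. We ask whether the samples can be converted into a synthetic catalog that is distributed like real data, whatever the population. If so, every analysis of the data can be run from the samples. The smallest possible conversion error is Le Cam's deficiency [5].

The closest statistical results concern the regret of empirical Bayes estimation in Gaussian noise. Ref. [6] proved lower bounds, Ref. [7] sharpened the upper bounds, and Ref. [8] obtained minimax rates under tail constraints. Those rates govern the KL error of the population posterior (Sec. III), but they give no lower bound on the deficiency, whose threshold we show to be smaller. A related square-root saving is known when the task is to enlarge a data set [9]. We know of no earlier determination of the deficiency between Gaussian mixture experiments at different noise levels.

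In short, the samples can replace the data exactly when $m$ greatly exceeds the square root of a weighted count of the population features that the catalog resolves. This holds under a regularity condition on the envelope, which all the tails named in the abstract satisfy.

Sec. II sets up the model and Sec. III states the requirements. Sec. IV constructs the conversion, Sec. V proves the lower bounds, and Sec. VI discusses their scope. Two lemmas are proved in the appendices.

## II. Formalism

### A. Generative Model for Posterior Samples

Parameters $\theta_1,\dots,\theta_N\in\mathbb R^d$ are drawn independently from a population $G$. The data are $x_i=\theta_i+\xi_i$. Under a flat reference prior, the posterior samples are $\theta_{ij}=x_i+\xi_{ij}$ for $j\le m$. All the $\xi$ are independent standard normal vectors.

The deviations of the samples from their per-event means are independent of those means, the data and the parameters. The samples are therefore equivalent to their means.

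Let $\phi_v$ be the centered normal density with covariance $vI$. For $0\le t\le1$, set $v=1+t$, and let $X_t$ be the catalog of data with extra noise of variance $t$. Its entries have density and score

$$f_t=G*\phi_v,\qquad s_t=\nabla\ln f_t .$$

The data are $X_0$, and the samples are equivalent to $X_\tau$ with $\tau=1/m$.

Our proofs hold for any $\tau\in(0,1]$, which covers two variants. An isotropic Gaussian reference prior of variance $\sigma_0^2$ multiplies $\tau$ by $1+\sigma_0^{-2}$. The Gaussian detection probability of Ref. [1], if known, multiplies $\tau$ by $1+\sigma_{\rm det}^{-2}$ and replaces $G$ by an affine image of the detected population.

### B. Populations

Fix $B>1$ and a probability density

$$p_0(\theta)=\exp\left(-\tfrac12\kappa|\theta|^2-W(\theta)\right),\qquad \kappa\ge0,\quad W\text{ Lipschitz}.$$

Let $\mathcal G$ contain every distribution $G$ with $G(Q)\le B\int_Qp_0$ for each unit cube $Q$ of the integer lattice. Gaps, edges and point masses are allowed. Define

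$$\Omega(x)=\sqrt{\ln(e+Np_0(x))},\qquad V_j=\int\min\{1,Np_0\}\,\Omega^{d+2j}\,dx\quad(j=0,1,2).\tag{1}$$

Throughout, $N$ is sufficiently large. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$, $p_0$ and $B$. For matrices, $|\cdot|$ is the Frobenius norm.

### C. Two Measures of Precision

The deficiency is

$$\delta=\inf_T\,\sup_{G\in\mathcal G}\ \mathrm{TV}\big(\mathrm{Law}_G\,T(X_\tau),\ \mathrm{Law}_G\,X_0\big),$$

where $T$ ranges over randomized maps and $\mathrm{TV}\in[0,1]$ is the total variation distance. It is nondecreasing in $\tau$, because a map may begin by adding noise.

One may instead ask for the posterior that the actual data would have given. For a hyperprior $\Pi$ on $\mathcal G$, let

$$\mathcal L(\Pi)=\inf_q\ \mathrm E\,\mathrm{KL}\big(\Pi(\cdot|X_0)\,\big\|\,q(\cdot|X_\tau)\big)=I(G;X_0|X_\tau).$$

This is the error of Ref. [3], averaged over catalogs and minimized over methods. The minimizer is $\Pi(\cdot|X_\tau)$, the generative-model posterior of Ref. [1].

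## III. General Precision Requirements

**Theorem 1.** *In the model of Sec. II, for all large $N$ and all $m\ge1$,*

$$c\,\min\left\{1,\frac{V_1}{m\sqrt{V_0}}\right\}\le\delta\le C\,\frac{\sqrt{V_2}}m .$$

*Moreover, $\delta\to1$ if $m\sqrt{V_0}/V_1\to0$. In particular, if the envelope satisfies $V_0V_2=O(V_1^2)$, then*

$$\delta\asymp\min\{1,m_*/m\},\qquad m_*=\sqrt{V_2},$$

*and $\delta\to1$ whenever $m/m_*\to0$.*

**Proposition 2.** *Every hyperprior on $\mathcal G$ has $\mathcal L(\Pi)\le CV_1/m$. There is a hyperprior $\Pi_*$, independent of $N$ and $m$, with $\mathcal L(\Pi_*)\ge cV_1/\max\{m,\ln N\}$ for all large $N$.*

Direct evaluation of Eq. (1) gives the following orders. Each row satisfies $V_0V_2\asymp V_1^2$.

| Envelope | $V_j$ | $m$ to replace the data | $m$ to reproduce the posterior |
|---|---|---|---|
| Gaussian tails ($\kappa>0$) | $(\ln N)^{j+d}$ | $(\ln N)^{1+d/2}$ | $(\ln N)^{1+d}$ |
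| $e^{-(1+\lvert\theta\rvert)^b}$, $0<b\le1$ | $(\ln N)^{j+d/2+d/b}$ | $(\ln N)^{1+d/4+d/(2b)}$ | $(\ln N)^{1+d/2+d/b}$ |
| $(1+\lvert\theta\rvert)^{-\alpha}$, $\alpha>d$ | $N^{d/\alpha}$ | $N^{d/(2\alpha)}$ | $N^{d/\alpha}$ |

Theorem 1 is the main result. Proposition 2 is included for comparison: its rates agree with the regret rates of Refs. [6, 8], to which Eq. (2) below relates it.

Informally, the catalog resolves wavenumbers $|\omega|\lesssim\Omega(x)$ near $x$, and $V_0$ counts these modes. Sampling inflates the variance of each mode by a fraction $|\omega|^2/m$. These fractions add linearly in $\mathcal L$ and in quadrature in $\delta$.

We will need one identity. Define

$$R_t(\Pi)=\sum_{i=1}^N\mathrm E\,\big|s_t(X_{t,i})-\mathrm E[s_t(X_{t,i})|X_t]\big|^2 ,$$

where $s_t$ is random through $G\sim\Pi$. Then

$$\mathcal L(\Pi)=\frac12\int_0^\tau R_t(\Pi)\,dt.\tag{2}$$

To see this, write $\mathcal L=I(\boldsymbol\theta;X_0|X_\tau)-I(\boldsymbol\theta;X_0|X_\tau,G)$, with $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$. For a square-integrable signal in Gaussian noise, the derivative of the mutual information with respect to the precision $1/v$ is half the minimum mean-square error [10]. Apply this to both conditional laws of $\boldsymbol\theta$, which have all moments. Since $\mathrm E[\theta_i|X_t,G]=X_{t,i}+v\,s_t(X_{t,i})$, the two mean-square errors differ by $v^2R_t$. This gives Eq. (2).

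## IV. Synthetic Data from Posterior Samples

We remove the extra noise by moving each event along an estimated score. This is the probability flow of Ref. [11], combined with sample splitting in the manner of Ref. [12]. It requires an estimate that is accurate for both the score and its gradient.

**Lemma 3.** *For each $t\in[0,1]$ there is an estimator $\hat s$, computed from $\lfloor N/2\rfloor$ independent draws from $f_t$, such that for all $G\in\mathcal G$*

$$N\,\mathrm E\int\big|\nabla^{j-1}(s_t-\hat s)\big|^2f_t\le CV_j\qquad(j=1,2).$$

*The field $\hat s$ is smooth and compactly supported, and $|\hat s|+|\nabla\hat s|\le C\ln N$.*

Appendix A gives the proof. Conditional expectation minimizes squared error, so computing $\hat s$ from events other than $i$ shows that $R_t(\Pi)\le CV_1$. With Eq. (2), this proves the upper bound in Proposition 2.

Two facts hold for every Gaussian mixture. First,

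$$\nabla s_t=v^{-2}\,\mathrm{Cov}(\theta|x)-v^{-1}I\succeq-I.\tag{3}$$

Second, each ratio $\partial^\beta f_t/f_t$ is the conditional expectation of a Hermite polynomial in the noise. Its moments under $f_t$ are therefore bounded uniformly in $G$ and $t$. This justifies the differentiations and integrations by parts below.

### A. A Single Step

Fix $\hat s$. Let $\Phi_h$ be the time-$h$ flow of $\dot x=\hat s(x)/2$, applied to each of $n\le N$ events. Put

$$P_r=f_r^{\otimes n},\qquad e_r=s_r-\hat s,\qquad q_r=f_r^{-1}\nabla\cdot(f_re_r).$$

The heat equation $\partial_rf_r=\frac12\nabla\cdot(f_rs_r)$ and the continuity equation give

$$\frac d{dr}(\Phi_{r-t'})_\#P_r=\frac12(\Phi_{r-t'})_\#\Big[P_r\sum_iq_r(x_i)\Big],$$

where $\#$ denotes pushforward. Under $P_r$ the summands are independent and centered. Two integrations by parts and Eq. (3) yield

$$\int q_r^2f_r=\int\Big[\mathrm{tr}\big((\nabla e_r)^2\big)-e_r^{\mathsf T}(\nabla s_r)e_r\Big]f_r\le J_r\equiv\int\big(|\nabla e_r|^2+|e_r|^2\big)f_r .$$

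Hence, for $t'<t$,

$$\mathrm{TV}\big((\Phi_{t-t'})_\#P_t,\,P_{t'}\big)\le\frac{\sqrt N}4\int_{t'}^t\sqrt{J_r}\,dr.\tag{4}$$

The moment bounds also show that $NJ_r$ is Lipschitz in $r$, with a constant $C_N$ that does not depend on $G$ or $\hat s$.

### B. Alternating Between Halves of the Catalog

Split the catalog into halves, and suppose both are at noise level $t$. Estimate $s_t$ from the first half, and flow the second for a time $h$. Apply Eq. (4) conditionally on the first half, and then average using Lemma 3. The resulting joint law is within $Ch\sqrt{V_2+C_Nh}$ of the law of two independent halves at levels $t$ and $t-h$.

Next estimate $s_{t-h}$ from the second half, and flow the first. Starting from independent halves, this step has the same error bound and ends with both halves at level $t-h$.

Randomized maps contract total variation, so the errors of successive steps add. Taking $h=\tau/K$ and performing $K$ rounds gives $\delta\le C\tau\sqrt{V_2+C_N\tau/K}$. Letting $K\to\infty$ proves the upper bound in Theorem 1. ∎

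## V. Limits on Any Use of the Samples

We use a family of populations for which sampling destroys an amount of information of order $\tau V_1$, while the information in a catalog fluctuates by at most order $\sqrt{V_0}$.

**Lemma 4.** *There is a fixed hyperprior $\Pi_*$ on $\mathcal G$ that, for each large $N$, is a mixture of uniform distributions on finite families*

$$p_a=\bar p+\sum_{k\in\mathcal K}a_k\psi_k,\qquad a\in\{-1,1\}^{\mathcal K},$$

*with the following properties. There are $\varepsilon_k\in(0,1]$ and vectors $\omega_k$ with*

$$\sum_k\varepsilon_k^2|\omega_k|^{2j}\asymp V_j\qquad(j=0,1).\tag{5}$$

*For $t\le1/\ln N$, write $F=p_0*\phi_v$, $f_a=p_a*\phi_v$ and $s_a=\nabla\ln f_a$. Then for all $a,a'\in[-1,1]^{\mathcal K}$,*

$$\tfrac12\le f_a/F\le\tfrac32,\qquad|s_a-s_{a'}|\le C,\tag{6}$$

$$N\int\frac{(f_a-f_{a'})^2}F\le\frac1{16}\sum_k\varepsilon_k^2(a_k-a_k')^2,\tag{7}$$

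$$N\int|s_a-s_{a'}|^2F\asymp\sum_k\varepsilon_k^2|\omega_k|^2(a_k-a_k')^2.\tag{8}$$

Appendix B gives the proof. Fix one such family, and let $\Pi'$ be the uniform prior on it.

### A. Mean Loss of Information

We use Assouad's argument, as in Ref. [6]. Given the other events, $\mathrm E[s_a(X_{t,i})|X_t]$ is a function $\tilde s$ of $X_{t,i}$. By Eq. (6), event $i$ contributes at least $\frac12\mathrm E\|s_a-\tilde s\|^2$ to $R_t$, where the norm is that of $L^2(F)$.

Let $\tilde a$ be a sign vector whose score is closest to $\tilde s$. Then $\|s_a-s_{\tilde a}\|\le2\|s_a-\tilde s\|$. By Eqs. (6) and (7), catalogs that differ in one sign have KL divergence at most $1/2$, and hence total variation at most $1/2$. Each $\tilde a_k$ is therefore wrong with probability at least $1/4$. Eqs. (5) and (8) give

$$R_t(\Pi')\ge cV_1\qquad(t\le1/\ln N).\tag{9}$$

The argument applies to any estimator $\tilde s$. Conditioning on the family therefore gives the same bound for $\Pi_*$, and Eq. (2) completes the proof of Proposition 2. ∎

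### B. Fluctuations of the Information

Let $P_a=f_a^{\otimes N}$, and let $\bar P$ be its average over $\Pi'$. Define

$$\iota_t(a,x)=\ln\frac{P_a(x)}{\bar P(x)},\qquad I_t=\mathrm E\,\iota_t(a,X_t).$$

We claim that

$$\mathrm{Var}\,\iota_t(a,X_t)\le CV_0\qquad(t\le1/\ln N).\tag{10}$$

We use the Efron–Stein inequality [13]. For a function $Y$ of independent variables, it states that $\mathrm{Var}\,Y\le\sum_i\mathrm E(Y-Y_i)^2$ whenever $Y_i$ does not depend on variable $i$.

First fix $a$. Deleting event $i$ changes $\iota_t$ by $\ln(f_a/f_{\hat a})(X_{t,i})$, where $\hat a$ is the posterior mean given the other events. By Eqs. (5)–(7), this has second moment at most $CV_0/N$. Thus $\mathrm{Var}(\iota_t|a)\le CV_0$.

It remains to bound the variance of $D(a)=\mathrm E[\iota_t|a]$. Let $a^k$ be $a$ with sign $k$ flipped, and put $L_k=P_{a^k}/P_a$. Then

$$D(a^k)-D(a)=\mathrm{KL}(P_{a^k}\|P_a)+\mathrm E_a[(L_k-1)\iota_t].$$

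The first term lies in $[0,\varepsilon_k^2]$. The centered variables $L_k-1$ have Gram matrix with entries

$$(1+H_{kl})^N-1,\qquad H_{kl}=\int\frac{(f_{a^k}-f_a)(f_{a^l}-f_a)}{f_a}.$$

Eqs. (6) and (7) give $\|H\|_{\rm op}\le1/N$. The $j$th entrywise power of $H$ is a principal submatrix of $H^{\otimes j}$. The Gram matrix therefore has norm at most $(1+1/N)^N-1<2$, so

$$\sum_k\big(\mathrm E_a[(L_k-1)\iota_t]\big)^2\le2\,\mathrm{Var}(\iota_t|a).$$

It follows that $\sum_k(D(a^k)-D(a))^2\le CV_0$. Efron–Stein, applied to the signs, proves Eq. (10).

### C. Failure Below the Threshold

Put $t_1=\sqrt{V_0}/V_1$. Then $t_1\ln N\to0$. For $\kappa>0$ this follows from the table. For $\kappa=0$, the bound $p_0\ge ce^{-C|x|}$ gives $V_1\ge c(\ln N)^{5/2}$, and $V_0\le V_1$.

By monotonicity we may assume $\tau\le1/\ln N$. Let $X'=T(X_\tau)$ be any conversion, with worst-case error $\delta'$. Write

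$$\iota=\iota_\tau(a,X_\tau),\qquad\iota'=\iota_0(a,X'),$$

and let $\pi_0(a|x)$ be the posterior given $X_0=x$. Since $a$ and $X'$ are independent given $X_\tau$, every bounded $\varphi$ satisfies

$$\mathrm E\big[e^{\iota'-\iota}\varphi(a,X')\big]=\mathrm E\sum_{a'}\pi_0(a'|X')\,\varphi(a',X').\tag{11}$$

We now make an information-spectrum argument in the style of Ref. [14]. Eqs. (2) and (9) give $\Delta\equiv I_0-I_\tau\ge c\tau V_1$. Taking $\varphi=1$ in Eq. (11) shows that $\Pr(\iota'-\iota>\Delta/3)\le e^{-\Delta/3}$. By Eq. (10) and Chebyshev's inequality,

$$\Pr\big(\iota'>I_0-\tfrac\Delta3\big)\le\frac{CV_0}{\Delta^2}+e^{-\Delta/3},\qquad\Pr\big(\iota_0(a,X_0)>I_0-\tfrac\Delta3\big)\ge1-\frac{CV_0}{\Delta^2}.$$

These probabilities differ by at most $\delta'$. Hence $\delta\ge1-CV_0/\Delta^2-e^{-\Delta/3}$, which tends to one when $\tau/t_1\to\infty$. This is the second claim of Theorem 1.

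### D. The Rate Above the Threshold

By monotonicity, it remains to show that $\delta\ge c\tau/t_1$ for $\tau\le t_1$. Let $\sigma=C_1\sqrt{V_0}\ge4$, with $C_1$ a large constant, and define

$$\Gamma(y)=\tanh\frac{y-I_0}\sigma,\qquad\Psi(t)=\mathrm E\,\Gamma\big(\iota_t(a,X_t)\big).$$

Since $\Gamma'+\Gamma''\ge\Gamma'/2>0$, the function $u\mapsto u\Gamma(\ln u)$ is convex. Its tangent inequality reads

$$\Gamma(\iota)\ge(\Gamma+\Gamma')(\iota')-e^{\iota'-\iota}\,\Gamma'(\iota').$$

By Eq. (11), $\Psi(\tau)\ge\mathrm E\,\Xi(a,X')$, where

$$\Xi(a,x)=(\Gamma+\Gamma')\big(\iota_0(a,x)\big)-\sum_{a'}\pi_0(a'|x)\,\Gamma'\big(\iota_0(a',x)\big).$$

We have $|\Xi|\le2$ and $\mathrm E\,\Xi(a,X_0)=\Psi(0)$. Therefore

$$\Psi(0)-\Psi(\tau)\le4\delta'.\tag{12}$$

Both $P_a$ and $\bar P$ solve the heat equation on $\mathbb R^{Nd}$, so integration by parts gives

$$-\Psi'(t)=\tfrac12\mathrm E\big[(\Gamma'+\Gamma'')(\iota_t)\,|\nabla\iota_t|^2\big]\ge\frac c\sigma\,\mathrm E\big[|\nabla\iota_t|^2;\ |\iota_t-I_0|\le\sigma\big].\tag{13}$$

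Without the restriction, the last expectation would be $R_t\ge cV_1$. To control the excluded part, let $\bar s$ be the score at $a=0$, and let $Y$ have blocks $Y_i=(s_a-\bar s)(X_{t,i})$. Then $\nabla\iota_t=Y-\mathrm E[Y|X_t]$. Given $a$, Eqs. (6) and (8) show that $|Y|^2$ is a sum of bounded independent terms with total mean at most $CV_1$. Thus $\mathrm E|\nabla\iota_t|^4\le CV_1^2$.

For $t\le t_1$, Proposition 2 gives $I_0-I_t\le C\sqrt{V_0}$. Eq. (10) then gives $\Pr(|\iota_t-I_0|>\sigma)\le C/C_1^2$. By Cauchy–Schwarz, the excluded part is at most $CV_1/C_1$.

For large $C_1$, Eq. (13) therefore gives $-\Psi'(t)\ge c/t_1$. Integrating and using Eq. (12) completes the proof of Theorem 1. ∎

## VI. Discussion

For known Gaussian noise and the envelopes in the table, we reach three conclusions.

- With a constant number of samples per event, the deficiency tends to its largest possible value.
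- Arbitrarily sharp features do not change the order of the requirement. The lower bound uses small modulations of the envelope, while the upper bound allows gaps and point masses.
- Replacing the data in distribution takes fewer samples than reproducing the posterior of the realized data. For power-law tails, it takes the square root of that number.

These conclusions are compatible with Ref. [1]. For a Gaussian population of known width, with a Gaussian hyperprior on its mean, a direct calculation gives $\mathcal L\le d/(2m)$ for every $N$. The growth found here arises because a flexible population has more resolved features as the catalog grows.

Our constants are not explicit and depend on $d$. The conversion uses the known noise law and envelope. We do not claim that it is computationally efficient, or that importance sampling attains either threshold. We also assume equally many independent samples for each event and a known selection function. For envelopes that violate $V_0V_2=O(V_1^2)$, both bounds in Theorem 1 hold but need not match.

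## Appendix A: Estimating the Score and Its Gradient

We prove Lemma 3 and drop the subscript $t$. Define

$$\tilde f(x)=\int e^{-|x-\theta|^2/8}\,dG(\theta),\qquad\Theta=1+|s|^2+\mathrm{tr}(\nabla s+I).$$

On $\mathcal G$ we have $\tilde f\le Cp_0$ if $\kappa=0$, and $\tilde f\le Ce^{-c|x|^2}$ if $\kappa>0$. Because $\mathrm E[e^{|x-\theta|^2/(4v)}|x]\le\tilde f/f$, Jensen's inequality and Eq. (3) give

$$|s|^2+|\nabla s|\le C\Theta,\qquad\Theta\le C\ln(e\tilde f/f).\tag{A1}$$

Cramér's inequality $|\mathrm{He}_k(y)|\le1.09\sqrt{k!}\,e^{y^2/4}$ [17] gives, for every multi-index $\beta$,

$$|\partial^\beta f|\le C\sqrt{\beta!}\,\tilde f.\tag{A2}$$

### 1. Derivatives of Weighted Polynomials

Let $\mu$ be a positive, exponentially decaying weight whose logarithm is $K$-Lipschitz. Let $\mathcal H\subset L^2(\mu)$ be the polynomials of degree at most $n$. We claim that the Hilbert–Schmidt norms of the derivative operators on $\mathcal H$ satisfy

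$$\|\partial^\beta\|_{\rm HS}^2\le4K^{2|\beta|}\dim\mathcal H\qquad(|\beta|\le2).\tag{A3}$$

This follows from an elementary case of Matsaev's theorem [15], which we prove. Write $\partial_l=X+iY$ with $X$ and $Y$ Hermitian. The identity $\int\partial_l|q|^2\,\mu=-\int|q|^2\partial_l\mu$ gives $\|X\|_{\rm op}\le K/2$.

The operator $\partial_l$ is nilpotent, so its second and fourth powers have zero trace. Taking real parts gives $\mathrm{tr}\,Y^2=\mathrm{tr}\,X^2$ and

$$\mathrm{tr}\,Y^4\le4\,\mathrm{tr}(X^2Y^2)+2\,\mathrm{tr}(XYXY)\le6(K/2)^4\dim\mathcal H .$$

The Schatten 4-norm of $\partial_l$ is thus at most $\sqrt2K(\dim\mathcal H)^{1/4}$. Hölder's inequality for Schatten norms gives Eq. (A3).

### 2. Estimation on One Ball

Let $L\ge1$. Place the origin at the center of a ball $\mathcal B$ of radius $L$, and suppose that every $G\in\mathcal G$ satisfies

$$N\tilde f(x)\le e^{C(L^2+|x|)}.\tag{A4}$$

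We construct a smooth field $\hat s_{\mathcal B}$ with

$$N\,\mathrm E\int_{\mathcal B}\big|\nabla^{j-1}(s-\hat s_{\mathcal B})\big|^2f\le CL^{2d+2j}\qquad(j=1,2).\tag{A5}$$

**Regularization.** As is usual in empirical Bayes estimation [16], we put a floor under the density. Set

$$\epsilon=L^{d+2}/N,\qquad g=f+\epsilon,\qquad h=\epsilon/g .$$

Then $\nabla\ln g=(1-h)s$ and $\nabla h=-h(1-h)s$. On $|x|\le(2+\sqrt d)L$, Eqs. (A1) and (A4) give $\Theta\le C[L^2+\ln_+(\epsilon/f)]$. Since $1-h\le\min\{1,f/\epsilon\}$, on that region

$$|\nabla\ln g|\le C_0L,\qquad|\nabla^2\ln g|\le CL^2.\tag{A6}$$

The regularization error $s-\nabla\ln g=hs$ satisfies

$$f\,|\nabla^{j-1}(hs)|^2\le C\epsilon\,h(1-h)\,\Theta^j .$$

Eq. (3) implies $h(1-h)\Theta\le\nabla\cdot\nabla\ln g+d+1$. By the divergence theorem and Eq. (A6),

$$\int_{\mathcal B}h(1-h)\Theta\le CL^d .$$

Where $f\ge\epsilon e^{-L^2}$ we have $\Theta\le CL^2$, and elsewhere $(1-h)\Theta^2\le C$. Therefore

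$$\int_{\mathcal B}f\,|\nabla^{j-1}(hs)|^2\le C\epsilon L^{d+2j-2}=CL^{2d+2j}/N.\tag{A7}$$

It remains to estimate $\nabla\ln g$.

**A pilot weight.** Split the available draws into two groups, each of size at least $N/5$. Take the $O(L^{2d})$ grid cubes $Q$ of side $1/L$ that meet $2\mathcal B$, and call their centers $x_Q$. Let $\hat g_Q$ be $\epsilon$ plus the first group's histogram estimate of $f$ on $Q$. Its mean $g_Q$ is the average of $g$ on $Q$. Put

$$Z_Q=\max\{\hat g_Q/g_Q,\ g_Q/\hat g_Q\},\qquad Z=\max_QZ_Q .$$

The ratio $\hat g_Q/g_Q$ has the form $(S+b)/(\mathrm ES+b)$, where $S$ is binomial and $b\asymp L^2$. It is always at least $b/(\mathrm ES+b)$. By Chernoff's bounds, it is below $1/2$ with probability at most $e^{-c(\mathrm ES+b)}$, and above $y\ge2$ with probability at most $e^{-cy(\mathrm ES+b)}$. Hence $\mathrm E[Z_Q^2;Z_Q>2]\le Ce^{-cL^2}$. Summing over the cubes gives $\mathrm EZ^2\le C$.

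With $r=(|x|-L)_+$ and a large constant $A$, define

$$w(x)=\max\Big\{\epsilon,\ \max_Q\hat g_Qe^{-C_0L|x-x_Q|}\Big\},\qquad\mu(x)=\frac{e^{-6ALr}}{w(x)} .$$

Eq. (A6) gives $cg/Z\le w\le CZg$ on $2\mathcal B$. Also, $\mu\le Ne^{-6ALr}$, and $\ln\mu$ is $(C_0+6A)L$-Lipschitz.

**Polynomial approximation.** Take $n=\lceil AL^2\rceil$, and let $q$ be the degree-$n$ Taylor polynomial of $f$ at the origin. For $|\beta|\le2$ put $k=n+1-|\beta|$, so that $AL^2/2\le k\le2AL^2$. Taylor's theorem with Eqs. (A2) and (A4) gives

$$N|\partial^\beta(f-q)(x)|\le\Big(\frac{C|x|}{\sqrt n}\Big)^ke^{C(L^2+|x|)}\le\Big(\frac C{\sqrt A}\Big)^ke^{CL^2+Cr+2ALr},$$

with $C$ independent of $A$. We can therefore fix $A$ so large that

$$\int|\partial^\beta(f-q)|^2\mu\le\frac1N,\qquad\int_{|x|>2L}f^2\mu\le\frac1N.\tag{A8}$$

The second inequality uses Eq. (A4) and $r\ge L$.

**The estimator.** Condition on the first group, and let $\{q_l\}$ be an orthonormal basis of $\mathcal H\subset L^2(\mu)$. Define $\hat q\in\mathcal H$ by taking its $l$th coefficient to be the average of $q_l\,\mu\,1_{2\mathcal B}$ over the second group.

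The mean of $\hat q$ is $P(f1_{2\mathcal B})$, where $P$ is the orthogonal projection onto $\mathcal H$. Its covariance operator has norm at most $(5/N)\sup_{2\mathcal B}f\mu\le CZ/N$. Its bias is $P(f1_{2\mathcal B}-q)+(q-f)$. Since $\dim\mathcal H\le CL^{2d}$, Eqs. (A3) and (A8) give

$$\mathrm E\big[\|\hat q-f\|_*^2\,\big|\,\text{first group}\big]\le\frac{CZL^{2d}}N,\qquad\|u\|_*^2\equiv\sum_{|\beta|\le2}L^{-2|\beta|}\int|\partial^\beta u|^2\mu .$$

Choose $\hat G\in\mathcal G$ so that $\hat f=\hat G*\phi_v$ minimizes $\|\hat f-\hat q\|_*$ to within $N^{-1/2}$. Using a countable weakly dense subset of $\mathcal G$ makes this choice measurable. By the triangle inequality, $u=f-\hat f$ obeys the same bound.

Set $\hat s_{\mathcal B}=\nabla\ln(\hat f+\epsilon)$. Eq. (A6) applies to $\hat f+\epsilon$ as well as to $g$, and

$$\nabla\ln g-\hat s_{\mathcal B}=\frac{\nabla u-u\,\hat s_{\mathcal B}}g .$$

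On $\mathcal B$ we have $f/g^2\le1/g\le CZ\mu$. This identity and its derivative therefore give

$$\int_{\mathcal B}\big|\nabla^{j-1}(\nabla\ln g-\hat s_{\mathcal B})\big|^2f\le CZL^{2j}\|u\|_*^2 .$$

Taking expectations and adding Eq. (A7) proves Eq. (A5).

### 3. Joining the Local Estimates

If $\kappa>0$, use one ball of radius $L=C\sqrt{\ln N}$ centered at the origin. Let $\mathcal R$ be the concentric ball of half the radius. For large $C$, Eq. (A4) holds and $N\int_{\mathcal R^c}\tilde f\le1$.

If $\kappa=0$, let $\mathcal R=\{Np_0\ge1\}$, which is bounded. Since $\Omega^2$ is Lipschitz and $\Omega\ge1$, we have $\Omega(x)\asymp\Omega(y)$ whenever $|x-y|\le\Omega(x)+\Omega(y)$. Take a maximal disjoint family of balls with centers $y\in\mathcal R$ and radii $c\,\Omega(y)$, where $c$ is small. Enlarge each to radius $L=\Omega(y)$. The enlarged balls satisfy Eq. (A4) and have bounded overlap, and their half-radius balls cover $\mathcal R$. On each of them, $\Omega\asymp L$ and $\ln(Np_0)\ge L^2-2-CL\ge-C$.

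In both cases,

$$\sum_{\mathcal B}L^{2d+2j}\le CV_j,\qquad N\int_{\mathcal R^c}\tilde f\le CV_0 .$$

Take smooth cutoffs $\chi_{\mathcal B}\ge0$, supported in the balls and with uniformly bounded gradients, whose sum is at most one everywhere and equals one on $\mathcal R$. Put $\hat s=\sum\chi_{\mathcal B}\hat s_{\mathcal B}$. Then

$$s-\hat s=\sum\chi_{\mathcal B}(s-\hat s_{\mathcal B})+\Big(1-\sum\chi_{\mathcal B}\Big)s .$$

Eq. (A5) controls the first term and its gradient. The second term and its gradient vanish on $\mathcal R$, and Eq. (A1) gives $(|s|^2+|\nabla s|^2)f\le C\tilde f$ elsewhere. The pointwise bound on $\hat s$ follows from Eq. (A6) and $L^2\le C\ln N$. ∎

## Appendix B: A Hard Family of Populations

We prove Lemma 4. The construction uses large constants $\ell,A\ge1$ and a small constant $\eta$, fixed in that order.

### 1. The Hyperprior

Let $\rho=1/(1+\kappa v)$. For $p=wp_0$, completing the square gives

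$$(p*\phi_v)(x)=\rho^{d/2}e^{-\kappa\rho|x|^2/2}\big[(we^{-W})*\phi_{\rho v}\big](\rho x).$$

Because $W$ is Lipschitz, the density $F$ and the ratio $g=(p*\phi_v)/F$ satisfy

$$F\asymp e^{-\kappa\rho|x|^2/2-W(\rho x)},\qquad|\nabla\ln F|\le C(1+\kappa|x|),\qquad|g-1|+|\nabla g|\le C\sup|w-1|.\tag{B1}$$

Put $\gamma=1/(1+\kappa)$. For $k=(z,\omega)\in\ell\mathbb Z^d\times\{1,2,\dots\}^d$, set $\omega_k=\omega$ and

$$\chi_k(\theta)=b_ze^{-|\omega|^2}\phi_\gamma(\theta-z)\sin\big(\omega\cdot(\theta-z)\big),\qquad b_z=\inf_\theta\frac{p_0(\theta)e^{-|\theta-z|}}{\phi_\gamma(\theta-z)} .$$

We have $b_z\asymp p_0(z)$ if $\kappa=0$, and $b_z\ge e^{-C(1+|z|^2)}$ if $\kappa>0$. Let $\Pi_*$ be the law of

$$p=p_0+\eta\sum_kU_k\chi_k ,$$

where the $U_k$ are independent and uniform on $[-1,1]$. Each $\chi_k$ integrates to zero, and $\sum_k|\chi_k|\le Cp_0$. For small $\eta$, therefore, $p\in\mathcal G$, and Eq. (B1) gives Eq. (6) for any coefficients in $[-1,1]$.

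### 2. Modes at the Noise Level

Define

$$\nu=\frac\gamma{\gamma+v},\qquad\lambda=\frac2{\gamma+v}-\kappa\rho\ge\frac1{\gamma+v},\qquad\zeta=\frac2{(\gamma+v)\lambda}\in[1,2].$$

By Eq. (B1), $\phi_{\gamma+v}(x-z)/\sqrt{F(x)}=M_t(z)E_z(x)$, where

$$\ln M_t(z)=\frac{(\zeta-1)|z|^2}{2(\gamma+v)}+\frac{W(\rho\zeta z)}2,\qquad\ln E_z(x)=-\frac\lambda4|x-\zeta z|^2+O(1+|x-\zeta z|).$$

When $\kappa=0$ we have $\rho=\zeta=1$ and $M_t=p_0^{-1/2}$. A Gaussian integral gives

$$\sqrt{N/F}\,(\chi_k*\phi_v)=S_k(t)\,E_z(x)\sin\big(\nu\omega\cdot(x-z)\big),\qquad S_k(t)=\sqrt N\,b_zM_t(z)\,e^{-(1+\nu v/2)|\omega|^2}.$$

Let $\mathcal K$ contain the $k$ with $A(1+\kappa|z|)\le|\omega|\le\sqrt{\ln N}$ and $|z|\le D_N$, where $D_N$ is finite but as large as needed. For $k\in\mathcal K$ and $t\le1/\ln N$, both $t|\omega|^2$ and $t\kappa^2|z|^2$ are at most one. Hence $S_k(t)\asymp S_k(0)$, with constants independent of $\ell$ and $A$.

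Write $U_k=\sum_{n\ge1}2^{-n}\sigma_{kn}$ with independent fair signs. For $k\in\mathcal K$, let $n_k\ge1$ be the least integer with $2^{-n_k}S_k(0)\le1$, and set

$$a_k=\sigma_{kn_k},\qquad\psi_k=\eta2^{-n_k}\chi_k,\qquad\varepsilon_k=2^{-n_k}S_k(0)\asymp\min\{1,S_k(0)\}.$$

Conditioning on all the other signs yields the families in Lemma 4.

To check Eq. (5), first let $\kappa=0$. Then $S_k(0)^2\asymp Np_0(z)e^{-c'|\omega|^2}$ with $2\le c'\le3$, so

$$\sum_\omega\varepsilon_{z\omega}^2|\omega|^{2j}\asymp\min\{1,Np_0(z)\}\,\Omega(z)^{d+2j}.$$

For the lower bound, use $A\le|\omega|\le\Omega(z)/2$ when $\Omega(z)$ is large, and a single frequency otherwise. Since $\ln p_0$ is Lipschitz, the sum over $z$ is comparable to $V_j$ for large $D_N$.

Now let $\kappa>0$. There are $O((\ln N)^d)$ modes in $\mathcal K$, which gives the upper bound. Take $c_1$ small and $c_2$ much smaller. The modes with $|z|\le c_2\sqrt{\ln N}$ and $c_1\sqrt{\ln N}\le|\omega|\le2c_1\sqrt{\ln N}$ then lie in $\mathcal K$ and have $S_k(0)\ge1$. They give the lower bound.

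### 3. Near-Orthogonality

Fix $a$ and $a'$, and write $g_a=f_a/F$. Define

$$c_k=\eta2^{-n_k}S_k(t)(a_k-a_k'),\qquad T_z(x)=\sum_\omega c_{z\omega}\sin\big(\nu\omega\cdot(x-z)\big),\qquad\mathcal N^2=\sum_k|\omega_k|^2c_k^2 .$$

Then $|c_k|\asymp\eta\varepsilon_k|a_k-a'_k|$, and

$$\sqrt{NF}\,(g_a-g_{a'})=\sum_zE_zT_z,\qquad\sqrt{NF}\,\nabla(g_a-g_{a'})=\sum_zE_z\nabla T_z+\sum_zE_zT_z\varrho_z .$$

Here $\varrho_z=\nabla\ln[\phi_{\gamma+v}(x-z)/F]$, which satisfies $|\varrho_z|\le C(1+\kappa|z|+|x-\zeta z|)$.

On any axis-parallel cube of side $2\pi/\nu$, orthogonality gives $\int T_z^2\asymp\sum_\omega c_{z\omega}^2$ and $\int|\nabla T_z|^2\asymp\sum_\omega|\omega|^2c_{z\omega}^2$. We also have $\sum_zE_z\le C$ and, for any $Y_z$,

$$\Big|\sum_zE_zY_z\Big|^2\le\Big(\sum_zE_z\Big)\sum_zE_z|Y_z|^2.\tag{B2}$$

Summing over such cubes and using the Gaussian decay of $E_z$ gives, in $L^2(dx)$,

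$$\Big\|\sum E_zT_z\Big\|^2\le C\sum c_k^2,\qquad\Big\|\sum E_z\nabla T_z\Big\|\le C\mathcal N,\qquad\Big\|\sum E_zT_z\varrho_z\Big\|\le\frac CA\mathcal N .$$

These constants do not depend on $\ell$, $A$ or $\eta$. The first bound proves Eq. (7) for small $\eta$.

For a lower bound, restrict to the cubes of side $2\pi/\nu$ centered at the points $\zeta z$, which are disjoint for large $\ell$. On the cube of $z$ we have $E_z\ge c$, so the terms $E_z\nabla T_z$ on their own cubes have total norm at least $c\mathcal N$. On that same cube, $\sum_{z'\ne z}E_{z'}\to0$ uniformly as $\ell\to\infty$. By Eq. (B2), the remaining terms then have norm $o(1)\,\mathcal N$. Fixing $\ell$ and $A$ large gives

$$N\int|\nabla(g_a-g_{a'})|^2F\asymp\mathcal N^2 .$$

Finally,

$$s_a-s_{a'}=\frac{\nabla(g_a-g_{a'})-(g_a-g_{a'})\nabla\ln g_{a'}}{g_a}.$$

By Eq. (B1), $|\nabla\ln g_{a'}|\le C\eta$. The second term in the numerator thus has $L^2(F)$ norm at most $C\eta\,\mathcal N/\sqrt N$. Taking $\eta$ small proves Eq. (8). ∎
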